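# Non-Hermitean Hopping with $q$ Random Phases: the Density of States Is Absolutely Continuous If and Only If $q\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the open non-hermitean chain of Feinberg and Zee whose hopping amplitudes are independent, uniformly distributed $q$-th roots of unity. We prove that its density of states is absolutely continuous with respect to area in the complex plane if and only if $q\ge4$. More precisely, it is absolutely continuous where the Lyapunov exponent is below $\frac12\log q$ (off the coordinate axes when $q=2$), and singular where the exponent is above that value. For $q=2,3$ both parts are present. For $q=4$ the density exists but is unbounded.

## 1 Introduction

The eigenvalues of a non-hermitean random Hamiltonian can spread over the complex plane even in one dimension. The simplest examples are the hopping chains of Feinberg and Zee [1],
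$$z\psi_j=s_j^*\psi_{j+1}+t_{j-1}\psi_{j-1}.\tag1$$
We take an open chain, with the $s_j,t_j$ independent and uniform on the $q$-th roots of unity, $q\ge2$. The numerical work in [1] showed an intricate pattern for $q=2$ (the "sign model") and an apparently uniform disk for continuous phases (the "clock model"). Already at $q=4$ most of the pattern had gone, though not all of it. We show that a sharp transition lies behind this observation.

The clock model was later treated numerically and perturbatively in [2]. For the sign model much is known about the spectrum as a set [3,4]. Less is known about the limiting eigenvalue distribution $\mu$. It obeys the Thouless formula $\mu=\frac1{2\pi}\Delta\gamma$, where $\gamma(z)$ is the Lyapunov exponent [2,5], and it is a bifurcation measure of the kind studied in [6]. To our knowledge, absolute continuity had not been established in any part of the spectrum for any finite $q$. Even for the hermitean Bernoulli chain, Bourgain's proof of smoothness [7] requires special small algebraic couplings.

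Our results are the following. Absolute continuity and singularity always refer to area.

**(I)** *On $\{\gamma<\frac12\log q\}$, with the real and imaginary axes removed if $q=2$, the measure $\mu$ is absolutely continuous. On $\{\gamma>\frac12\log q\}$ it is singular.*

**(II)** *The measure $\mu$ is absolutely continuous if and only if $q\ge4$. For $q=2,3$ its absolutely continuous and singular parts are both non-zero.*

**(III)** *For $q=4$ the density is essentially unbounded in every neighborhood of $z_*=\frac12\sqrt{7+\sqrt{17}}$.*

The threshold can be guessed by counting. The $2L$ bonds around the center of a localized state fix its energy to within about $e^{-2\gamma L}$. They have $q^{2L}$ configurations, so the possible energies cover an area of at most about $q^{2L}e^{-4\gamma L}$. This gives the singular half of (I), as in the hermitean work [8]. Similarly, (III) adapts Halperin's argument [9].

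Our main task is the converse. We show that the two "leads" attached to this window shift the energy by a sum of two independent random variables. Each has dimension greater than one, their relative scale and orientation are random, and this makes the sum smooth.

Exploiting a random relative scale is an idea from Marstrand's projection theorem and from [10]. A related averaging over derivatives appears in a recent preprint on Furstenberg measures [11], and our block decomposition is in the spirit of [12]. The dimension bound follows the method of Hochman and Solomyak [13,14]. Its one deep input is the entropy increase theorem in the preprint of Rapaport and Ren [15], stated in Section 6.

## 2 The chain and its mapping onto random Möbius maps

The products $R_j=s_j^*t_j$ are independent uniform $q$-th roots of unity. A diagonal unitary gauge transformation makes the Hamiltonian complex symmetric, with $H_{j,j+1}=H_{j+1,j}=\sqrt{R_j}$. The spectrum lies in $|z|\le2$, and its law is invariant under rotation by $\pi/q$.

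For an interval of sites $I$, let $P_I=\det(z-H_I)$ and let $\sigma_I$ be its zeros. We write $P_n,\sigma_n$ when $I=[1,n]$. With $G=(z-H_{[1,n]})^{-1}$,
$$P_{n+1}=zP_n-R_nP_{n-1},\qquad |G_{ij}|=\left|\frac{P_{[1,i-1]}P_{[j+1,n]}}{P_n}\right|\quad(i\le j).\tag2$$
Introduce the matrices and the non-degenerate symmetric bilinear form
$$g_R=\begin{pmatrix}0&R\\-1&z\end{pmatrix},\qquad [(x,1),(y,1)]=z-x-y.\tag3$$
The matrix $g_R$ acts on the Riemann sphere by $g_R(x)=R/(z-x)$. For a word $u=u_1\dots u_n$ put $g_u=g_{u_1}\cdots g_{u_n}$, and let $\bar u$ be the reversed word. With $e=(0,1)$ one checks that
$$[v,g_uw]=[g_{\bar u}v,w],\qquad g_{R_n}\cdots g_{R_1}e=(R_nP_{n-1},P_n).\tag4$$
Let $M_n=g_u$ for a random word of length $n$, and let $\gamma=\lim\frac1n\mathbb E\log\|M_n\|$. Points of the sphere are represented by unit vectors, with distance $d(x,y)=|\det(x,y)|$ and balls $B(x,r)$. Euclidean disks are written $D(x,r)$.

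Let $z\neq0$ and $R\ne1$. The group generated by the maps (3) contains $x\mapsto Rx$. It therefore contains the translation $x\mapsto g_1^{-1}g_R(Rx)=x+z(1-1/R)$. Since $g_1(\infty)=0$, the group has no finite invariant set, and it is unbounded. Furstenberg's theorem [16] gives $\gamma(z)>0$. As $z\to0$ the matrices become unitary and $\gamma\to0$.

Throughout, $K$ is a compact subset of $\mathbb C\setminus\{0\}$, which we enlarge slightly when needed. Positive constants $C,c$ may depend on $K$, $q$ and previously fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cn}$. We write $a\prec b$ if, for each $\epsilon>0$, $a\le e^{\epsilon n}b$ w.o.p. We write $a\simeq b$ if $a\prec b\prec a$. These notions survive union bounds over polynomially many events.

The following standard facts are proved in the Appendix. The function $\gamma$ is continuous. For each $z\in K$ and all unit vectors $v,w,x,y$, with uniform constants,
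$$|[w,M_nv]|\simeq\|M_nv\|\simeq\|M_n\|\simeq e^{\gamma n},\tag5$$
$$\Pr\big(d(M_nx,y)\le\delta\big)\le C(\delta^c+e^{-cn}),\tag6$$
$$\Pr\big(\operatorname{dist}(z,\sigma_n)\le\delta\big)\le Cn^3(\delta^c+e^{-cn}).\tag7$$
In particular,
$$d(M_nx,M_ny)=\frac{d(x,y)}{\|M_nx\|\,\|M_ny\|}\prec e^{-2\gamma n}.\tag8$$
Hence $X=\lim g_{u_1}\cdots g_{u_n}(0)$ exists almost surely. It is the self-energy of a half-infinite lead. Its law $\nu_z$ is the stationary (Furstenberg) measure, and (6) gives $\nu_z(B(y,\delta))\le C\delta^c$. Since $g_R(x,1)=(z-x)(g_R(x),1)$, the ergodic theorem gives
$$\gamma(z)=\mathbb E\log|z-X|.\tag9$$

We also need bounds valid at all energies at once. For each $\epsilon>0$ there is $\kappa>0$ such that w.o.p., for all $z\in K$,
$$|P_n(z)|\le e^{(\gamma+\epsilon)n},\qquad |P_n(z)|\ge e^{(\gamma-\epsilon)n}\ \text{ if }\operatorname{dist}(z,\sigma_n)\ge e^{-\kappa n}.\tag{10}$$
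Indeed, by (5), Fubini and Markov, the set where $|\log|P_n|-\gamma n|>\epsilon n/2$ has area at most $e^{-4\kappa n}$ w.o.p., for small $\kappa$. If $\operatorname{dist}(z,\sigma_n)\ge e^{-\kappa n}$, then $|P_n|$ varies by a bounded factor on $D(z,e^{-\kappa n}/n)$, and this disk is not contained in that set. This gives both bounds at such $z$. Any other $z$ is surrounded by a circle of such points of radius at most $3ne^{-\kappa n}$, and the maximum principle applies.

It follows that $|P_n'|,|P_n''|\prec e^{\gamma n}$ on all of $K$. Also $|P_I|\prec e^{\gamma|I|}$ for all $I\subset[1,n]$, where for short intervals we use $|P_I|\le C^{|I|}$.

The functions $\frac1n\log|P_n|$ are bounded in $L^2_{\rm loc}$. By (5) they almost surely converge to $\gamma$ almost everywhere. So the eigenvalue distribution converges almost surely to $\mu=\frac1{2\pi}\Delta\gamma$, and $\gamma(z)=\int\log|z-w|\,d\mu(w)$.

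To obtain a rate, put $\ell_n=\log|z-g_{u_1}\cdots g_{u_n}(0)|$, which has the law of $\log|P_{n+1}/P_n|$. Always $\|\ell_n\|_{L^2(K)}\le Cn$. At each $z$, (6) and (8) give $|\ell_{n+1}-\ell_n|\le e^{-cn}$ w.o.p. By Cauchy–Schwarz, $\mathbb E\ell_n$ converges exponentially fast in $L^1(K)$, necessarily to $\gamma$. Thus, for $f$ supported in $K$,
$$\int f\,d\mu=\mathbb E\sum_{\sigma_{n+1}}f-\mathbb E\sum_{\sigma_n}f+O\big(e^{-cn}\|f\|_{C^2}\big).\tag{11}$$
Taking a bump function, $n=\lceil C\log(1/r)\rceil$ and (7), we get $\mu(D(z,r))\le Cr^c$ for $z\in K$. Also $\mu(\{0\})=0$, because $\gamma\ge0$. Consequently *sets of Hausdorff dimension zero are $\mu$-null*.

## 3 The eigenvalues are well conditioned

Perturbation theory for a non-hermitean matrix breaks down near a Jordan block. In this section we rule that out by proving
$$|P_n'(\lambda)|\succ e^{\gamma(\lambda)n}\quad\text{simultaneously for all }\lambda\in\sigma_n\cap K.\tag{12}$$

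Fix a small $\epsilon$. The eigenvector of $\lambda$ satisfies $|\psi_j|=|\psi_1P_{j-1}(\lambda)|$. Since the argument also applies to the mirror image of the chain, we may assume $|\psi_n|\le|\psi_1|$.

Put $p_i=\max(|P_i(\lambda)|,|P_{i-1}(\lambda)|)$. Then $p_0=1$, $p_n\le1$ and $C^{-1}\le p_{i+1}/p_i\le C$. Let $i$ be the first index with $p_i\le e^{\gamma i-\epsilon n}$. These three properties imply
$$\theta n\le i\le(1-\theta)n,\qquad p_i\ge c\,e^{\gamma i-\epsilon n}$$
for some $\theta=\theta(\epsilon)>0$. By (10) there is an exponentially small $\rho=e^{-c(\epsilon)n}$ such that $\lambda$ is within $\rho$ of a zero $\zeta$ of $P_i$, and also within $\rho$ of a zero of $P_{i-1}$.

Cut the chain at this point:
$$P_n=P_{i-1}P_{[i+1,n]}\,(F-Y),\qquad F=\frac{P_i}{P_{i-1}},\qquad Y=R_i\frac{P_{[i+2,n]}}{P_{[i+1,n]}}=g_{R_i}\cdots g_{R_{n-1}}(0).$$
Consecutive $P$'s have no common zero, so $F$ has a pole within $\rho$ of $\lambda$.

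For fixed $i$, the zeros of $P_i$ and the at most $2n$ critical values of $F$ are independent of $R_i,R_{i+1},\dots$. Apply (5)–(7) conditionally, with a union bound over $i$ and $\zeta$. We find that w.o.p.:

- $|P_{[i+1,n]}(\zeta)|\ge e^{\gamma(n-i)-\epsilon n}$;
- $\zeta$ is at distance at least $\rho^{1/4}$ from $\sigma_{[i+1,n]}\cup\sigma_{[i+2,n]}$;
- $|Y(\zeta)|\le\rho^{-1/4}$, and $Y(\zeta)$ is at distance at least $2\rho^{1/4}$ from every critical value of $F$.

On $D(\zeta,\rho)$ the logarithmic derivatives of $Y$ and $P_{[i+1,n]}$ are then at most $4n\rho^{-1/4}$. So there $|Y|\le2\rho^{-1/4}$, $|Y'|\le8n\rho^{-1/2}$, and $P_{[i+1,n]}$ is constant up to a factor $1+o(1)$. The equation $P_n(\lambda)=0$ now gives
$$F(\lambda)=Y(\lambda),\qquad |P_{i-1}(\lambda)|\ge\tfrac12\rho^{1/4}p_i.$$

The disk $D(F(\lambda),\rho^{1/4})$ contains no critical value. On it, the branch of $F^{-1}$ through $\lambda$ is univalent and omits the poles of $F$, including $\infty$. Koebe's quarter theorem yields $|F'(\lambda)|\ge\frac14\rho^{-3/4}$, which is much larger than $|Y'(\lambda)|$. Therefore
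$$|P_n'(\lambda)|=|P_{i-1}P_{[i+1,n]}|\,|F'-Y'|\ge e^{(\gamma-3\epsilon)n},$$
and (12) follows.

Combine (12) with the bound on $P_n''$. For any fixed $\kappa>0$, Taylor's formula gives $|P_n(z)|\succ e^{\gamma n}|z-\lambda|$ on $D(\lambda,e^{-\kappa n})$. So the eigenvalues in $K$ are simple, and their spacings are $\succ1$. Together with (10) and (2), this gives, on all of $K$,
$$|G_{ij}(z)|\prec\frac{e^{-\gamma|i-j|}}{\operatorname{dist}(z,\sigma_n)}.\tag{13}$$

Normalize the eigenvector by $\sum\psi_j^2=1$, so that $\|\psi\|\ge1$. Then
$$G_{ij}(z)=\frac{\psi_i\psi_j}{z-\lambda}+\tilde G_{ij}(z),\qquad |\psi_i\psi_j|,\ |\tilde G_{ij}|,\ |\tilde G_{ij}'|\prec e^{-\gamma|i-j|}\tag{14}$$
on $D(\lambda,e^{-\kappa n})$. These bounds follow from (13) and Cauchy's formula on circles of radius $e^{-\epsilon n}$, with $\epsilon$ arbitrarily small.

## 4 A single window and its two "leads"

We now express $\mu$ through the eigenvalues of a finite window. Fix $z_0\ne0$, put $\gamma_0=\gamma(z_0)$, and let $0<\epsilon\le\gamma_0/20$. Let $K$ be a closed disk about $z_0$ on which $|\gamma-\gamma_0|<\epsilon$. Test functions will be supported in a fixed smaller disk.

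Give each eigenvalue of $H_I$ the weight $\pi_j(\lambda)=|\psi_j|^2/\|\psi\|^2$ at site $j$. The measures $m_j^I=\sum_\lambda\pi_j(\lambda)\delta_\lambda$, with multiplicities, add up to the eigenvalue counting measure.

These measures are local. Let $I\subset J$ have lengths comparable to $L$, and let $j\in I$ be at distance at least $L$ from $J\setminus I$. Call an eigenvalue $\lambda\in K$ of either matrix *visible* if $\pi_j(\lambda)\ge e^{-2\epsilon L}$. For a visible eigenvalue, (14) gives
$$|\psi_i|\prec e^{-(\gamma_0-2\epsilon)L}\qquad(|i-j|\ge L-1).$$
Restricting $\psi$, or extending it by zero, produces a vector $\phi$ that is an approximate eigenvector of the other matrix $H'$, with an error of this size. By (13), $H'$ has an eigenvalue $\lambda'$ equally close to $\lambda$. If $\Pi'$ is its spectral projection, then $(1-\Pi')\phi=\tilde G(\lambda)(\lambda-H')\phi$, with $\tilde G$ taken for $H'$. So $\phi$ is equally close to the eigenvector of $\lambda'$.

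Since spacings are $\succ1$, this pairing is one-to-one. Thus w.o.p. every visible eigenvalue has a partner whose position and weight differ from its own by at most $e^{-\gamma_0L/2}$.

Apply this to $J=[-n,n]$, taking $I=[-n,n-1]$ for $j<0$ and $I=[-n+1,n]$ for $j>0$. The averages of these $2n$ measures $m_j^I$ add up to the mean counting measure of a chain of $2n$ sites. Hence (11) becomes
$$\int f\,d\mu=\mathbb E\int f\,dm_0^{[-n,n]}+O\big(e^{-cn}\|f\|_{C^2}\big).\tag{15}$$

Next take the window $I=[-L,L]$, with $j=0$ and $n=kL$ for a large fixed $k$. Let $\lambda$ be a visible eigenvalue of the window. Put
$$a_\pm=\psi_{\pm L}^2,\qquad A_\pm=\tilde G_{\pm L,\pm L},\qquad A_0=\tilde G_{-L,L},\qquad t=e^{-(2\gamma_0-4\epsilon)L}.$$
From (14) and the identity $|\psi_{-L}\psi_L|=1/|P_I'(\lambda)|$ we obtain
$$e^{-(2\gamma_0+8\epsilon)L}\prec|a_\pm|\prec t,\qquad |A_0|\prec t,\qquad |A_\pm|,|A_\pm'|\prec1.\tag{16}$$

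The two leads have self-energies $X_+=g_{R_L}\cdots g_{R_{n-1}}(0)$ and $X_-=g_{R_{-L-1}}\cdots g_{R_{-n}}(0)$, which are independent of the window. Apply (6) and (7) at $\lambda$, conditionally on the window. As in Section 3, on $D(\lambda,e^{-\gamma_0L/2})$ the leads have no eigenvalue, $|X_\pm|,|X_\pm'|\prec1$, and $|1-A_\pm X_\pm|\succ1$.

Eliminating the leads gives the secular equation
$$P_I\big[(1-X_-G_{-L,-L})(1-X_+G_{L,L})-X_-X_+G_{-L,L}^2\big]=0.$$
When we insert (14), the double pole cancels. Writing $B_\pm=1-A_\pm X_\pm$, we find at the partner $z=\lambda'$ that
$$(\lambda'-\lambda)(B_-B_+-X_-X_+A_0^2)=a_-X_-B_++a_+X_+B_-+2X_-X_+A_0\psi_{-L}\psi_L.$$
So $|\lambda'-\lambda|\prec t$. At a cost $\prec t^2$ we may drop $A_0$, evaluate everything at $\lambda$, and make the leads infinite, using (8). Thus w.o.p.
$$\lambda'=\lambda+h_-(X_-)+h_+(X_+)+O(e^{-7\gamma_0L/2}),\qquad h_\pm(x)=\frac{a_\pm x}{1-A_\pm(\lambda)x}.\tag{17}$$
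Given the window, $X_-$ and $X_+$ are now independent with law $\nu_\lambda$.

Suppose that $\|\nabla^if\|_\infty\le Cr^{-i}$ for $i\le2$, with $r\ge e^{-3\gamma_0(L+1)}$. For large $k$, (15) and (17) give our basic formula
$$\int f\,d\mu=\mathbb E\sum_{\lambda\ \rm visible}\pi_0(\lambda)\,f\big(\lambda+h_-(X_-)+h_+(X_+)\big)+O(e^{-cL}).\tag{18}$$

The singular half of (I) follows at once. Let $\Sigma_L$ be the set of eigenvalues of all $q^{2L}$ windows, and let $r=e^{-(2\gamma_0-5\epsilon)L}$. Choose $f\ge0$ vanishing within distance $r$ of $\Sigma_L$, and equal to $1$ near $z_0$ at distances beyond $3r$. Then (18) gives $\int f\,d\mu\le Ce^{-cL}$.

By Borel–Cantelli, $\mu$-almost every point near $z_0$ lies within $3r$ of $\Sigma_L$ for all large $L$. The area of this neighborhood is at most $CLq^{2L}r^2$. It tends to zero when $\gamma_0>\frac12\log q$ and $\epsilon$ is small.

## 5 Two leads and the smoothing of the spectrum

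The measure $\nu_z$ is exact dimensional: $\log\nu_z(B(x,r))/\log r$ tends to a constant $\dim\nu_z$ for almost every $x$ [15, Section 1.1 and Appendix A]. In this section we show that *if $\dim\nu_{z_0}>1$, then $\mu$ is absolutely continuous near $z_0$.* Fix $1<s<s_1<s_2<\dim\nu_{z_0}$.

**A uniform dimension bound.** We first show that for all $z$ near $z_0$ and all $0<\delta<1$,
$$\nu_z\{x:\nu_z(B(x,\delta))>\delta^s\}\le C\delta^c.\tag{19}$$
We call the points of this set *heavy* at scale $\delta$.

For a probability measure $\theta$ on the sphere, put $\Psi_\theta(g)=\int\|g^{-1}y\|^{-4}d\theta(y)$. Then $\Psi_\theta(gh)=\Psi_\theta(g)\Psi_{\theta'}(h)$, where $\theta'$ is a probability measure depending only on $\theta$ and $g$. Let $\rho=\|g\|^{-2}$, and let $x_g$ be the top left singular direction of $g$. The singular value decomposition gives
$$\|g^{-1}y\|^{-4}\asymp\frac{\rho^2}{(\rho^2+d(y,x_g)^2)^2},\qquad d(gx,x_g)\le\frac1{\|g\|\,\|gx\|}.$$

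Work first at $z_0$, with $g=M_b$ and $X=gX'$. A covering argument gives $\int\frac{\theta(B(x,t))}{\nu(B(x,t))}\,d\nu(x)\le C$ for every $t$. Use Markov's inequality at dyadic $t$, together with exact dimensionality. With probability tending to one as $b\to\infty$, uniformly in $\theta$,
$$\theta(B(X,t))\le t^{s_2}\ \ (t\le1/b),\qquad d(X,x_g)\le b\rho,\qquad \rho=e^{-2\gamma b+o(b)}.$$
On this event, summation over dyadic annuli gives $\Psi_\theta(g)\le Cb^4\rho^{s_2-2}$. Always $|\log\Psi_\theta(g)|\le Cb$. So for some fixed large $b$,
$$\sup_\theta\mathbb E\log\Psi_\theta(M_b)<2\gamma b(2-s_1).$$

By continuity this inequality persists for $z$ near $z_0$. Azuma's inequality, applied to blocks of length $b$, gives $\Psi_{\nu_z}(M_n)\prec\delta^{s_1-2}$ with $\delta=e^{-2\gamma n}$. On the other hand, for $X=M_nX'$, (5) gives $\Psi_{\nu_z}(M_n)\succ\delta^{-2}\nu_z(B(X,\delta))$. This proves (19).

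We shall use it through a standard consequence of Plancherel and Cauchy–Schwarz. If $\tau$ gives mass at most $\mathfrak m$ to every disk of radius $\delta$, then
$$\int_{|\xi|\le\Omega}|\widehat{f\tau}|^2\,d\xi\le C\,\Omega^2\mathfrak m\,\|f\|^2_{L^2(\tau)}\qquad(\Omega\ge1/\delta).\tag{20}$$

**Matrix elements are spread out.** We next show that for $z$ near $z_0$, all non-zero $v,w,\zeta$, and all $\omega>0$,
$$\Pr\big(|[w,M_mv]/\zeta-1|\le\omega\big)\le C\omega^2+Ce^{-cm}.\tag{21}$$

Let $\chi(x)=|x|^{i\vartheta}(x/|x|)^j$ be a character of $\mathbb C^*$, with $T=|\vartheta|+|j|\ge2$. Let $\mathcal T_\chi$ be the operator on $L^2(\nu_z)$ with kernel $\chi(z-x-y)$. We claim that
$$\|\mathcal T_\chi\|\le CT^{-c}.\tag{22}$$

Put $\beta=(s-1)/4$. Discard the points that are heavy at scale $1/T$. Also discard, smoothly, the part of the kernel where $|z-x-y|\notin[T^{-\beta},T^\beta]$. By (19) and (6) this costs $CT^{-c}$ in Hilbert–Schmidt norm.

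What remains is a sum of $O(\log T)$ kernels $k_\rho(z-x-y)$, where $k_\rho$ is $\chi$ cut off to a dyadic annulus of radius $\rho$. The phase of $\chi$ has Hessian determinant $-(\vartheta^2+j^2)/|x|^4$. Stationary and non-stationary phase therefore give
$$|\hat k_\rho(\xi)|\le C\rho^2T^{-1}(1+\rho|\xi|/T)^{-3}.$$
By (20), each piece has norm at most $CT^{1-s}\max(1,\rho^2)\le CT^{-2\beta}$. This proves (22).

Now cut the word into $k+1$ nearly equal blocks $u^0,\dots,u^k$. Let $x_i$ be the direction of $g_{u^i}\cdots g_{u^k}v$. Let $y_0$ be the direction of $g_{\bar u^0}w$, and let $y_i=g_{\bar u^i}(\infty)$ for $i\ge1$. The second coordinate of any vector $V$ is $-[(1,0),V]$. Repeated use of (4) therefore gives, whenever these directions are finite,
$$[w,M_mv]=c_0\cdots c_k\prod_{i=1}^k(z-y_{i-1}-x_i),$$
where $c_i\neq0$ depends on block $i$ only. On the exponentially rare event that $c_i=0$, set $c_i=1$.

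Replace $x_i$ by $X_i=g_{u^i}(X_i')$ and $y_i$ by $Y_i=g_{\bar u^i}(Y_i')$, where the $X_i',Y_i'$ are fresh independent samples of $\nu_z$. Call the new product $Z$. By (6) and (8), the relative change is at most $e^{-cm}$, outside an event of probability $Ce^{-cm}$.

The triples $(c_i,X_i,Y_i)$ are independent, and $X_i,Y_i$ have law $\nu_z$. So $\mathbb E\chi(Z)$ is a matrix element, between functions bounded by one, of a product in which $k$ copies of $\mathcal T_\chi$ alternate with the contractions $f\mapsto\mathbb E[\chi(c_i)f(Y_i)\mid X_i]$. For a large fixed $k$, (22) gives $|\mathbb E\chi(Z)|\le CT^{-3}$. By Fourier inversion, $Z$ has a bounded density with respect to Haar measure on $\mathbb C^*$. This proves (21).

**The sum of the two shifts.** Let $\varphi$ be a Schwartz function whose Fourier transform has compact support and equals $1$ near $0$. Put $\varphi_r=r^{-2}\varphi(\cdot/r)$ and $\Phi_r=\varphi_{r/2}-\varphi_r$. For a random variable $W$, define
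$$\mathcal N_r(W)=\|\Phi_r*\operatorname{law}(W)\|_{L^1}.$$
This quantity is convex in the law and invariant under translation. If $W$ is moved by at most $\epsilon r$ outside an event of probability $p$, it changes by $O(\epsilon+p)$.

Call $h(x)=ax/(1-Ax)$ *$N$-tame* if $|a|,|a|^{-1},|A|\le N$. We claim that there is $\eta>0$ such that, for $z$ near $z_0$, independent $X_\pm$ with law $\nu_z$, and $\delta^{-\eta}$-tame $h_\pm$,
$$\mathcal N_\delta\big(h_-(X_-)+h_+(X_+)\big)\le C\delta^c.\tag{23}$$

Put
$$n=\Big\lfloor\frac{\log(1/\delta)}{2\gamma}\Big\rfloor,\qquad \ell=\lfloor c_*n\rfloor,\qquad m=n-3\ell,\qquad \omega=e^{-2\gamma\ell}.$$
Here $c_*>0$ is so small that the last term of (21) is $O(\omega^2)$. Let $N=\omega^{-\alpha}$, with $\alpha>0$ small, and choose $\eta$ so that $\delta^{-4\eta}\le N$ for small $\delta$.

Write $X_-=g_ug_v(X')$ and $X_+=g_w(Y')$, with random words $u,v,w$ of lengths $m$, $2\ell$ and $n-\ell$. Define
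$$h_1=\frac{g_v-g_v(0)}{\omega^2},\qquad h_2=\frac\omega\delta\big(h_+g_w-h_+g_w(0)\big),\qquad \Lambda=\frac{\omega^3}\delta\,(h_-g_u)'(g_v(0)).$$
A Möbius map with bottom row $(b_1,b_2)$ satisfies
$$g(x)-g(x_0)=\frac{\det g}{(b_1x_0+b_2)^2}\cdot\frac{x-x_0}{1+b_1(x-x_0)/(b_1x_0+b_2)}.$$
Applying (5) to the entries, we see that w.o.p. $h_1,h_2$ are $N$-tame, $N^{-1}\le|\Lambda|\le N$, and
$$h_-(X_-)+h_+(X_+)=\operatorname{const}(u,v,w)+\frac\delta\omega\Big(\Lambda h_1(X')+h_2(Y')+O(\omega^{3/2})\Big).$$
It thus suffices to fix $v,w$ with $h_1,h_2$ tame, and to bound the average over $u$ of $\mathcal N_\omega(\Lambda h_1(X')+h_2(Y'))$. Below, $\mathbb E_u$ is restricted to $N^{-1}\le|\Lambda|\le N$.

For each $h_i$, remove from $\nu_z$ the points that are heavy at scale $\omega$, and those with $|x|>N$ or $|1-Ax|<1/N$. The lost mass is $O(\omega^c)$. On the rest, $|h_i|\le N^3$ and $|h_i(x)-h_i(x')|\ge|x-x'|/4N^5$. So the image measure $\tau_i$ gives mass at most $CN^{10}\omega^s$ to each disk of radius $\omega$.

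Apply (20) to $\hat\tau_1$ and its derivatives of order at most two. Sobolev's inequality gives
$$\sum_Q\sup_Q|\hat\tau_1|^2\le CN^{O(1)}\omega^{s-2},$$
where $Q$ runs over the unit squares within distance $CN/\omega$ of the origin. Here and below the exponent $O(1)$ is absolute.

Now $\Lambda$ is a constant times a $q$-th root of unity, divided by the square of a matrix element of $g_u$. So for $|\xi|\asymp1/\omega$, (21) shows that $\bar\Lambda\xi$ falls in a given $Q$ with probability at most $CN^2\omega^2$. Hence $\mathbb E_u|\hat\tau_1(\bar\Lambda\xi)|^2\le CN^{O(1)}\omega^s$. Using (20) for $\tau_2$, we conclude that
$$\mathbb E_u\|\Phi_\omega*(\Lambda\tau_1)*\tau_2\|_2^2\le CN^{O(1)}\omega^{2s-2},$$
where $\Lambda\tau_1$ is the dilated measure. The convolution $(\Lambda\tau_1)*\tau_2$ lives in $D(0,2N^4)$. The mean $L^1$ norm is therefore at most $CN^{O(1)}\omega^{s-1}$. Since $s>1$, a small $\alpha$ gives (23).

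**Return to the chain.** In Section 4 take $\epsilon<\eta\gamma_0/10$, and take $K$ so small that (23) holds on it. Let $\upsilon$ be a smooth cutoff supported inside $K$ and equal to $1$ near $z_0$. Given a small $r$, let $L=\lfloor\log(1/r)/3\gamma_0\rfloor$ and $\delta=r^{1/3}$. By (16), the maps $r^{-2/3}h_\pm$ are $\delta^{-\eta}$-tame w.o.p.

Apply (18) to $f=\upsilon\cdot(\Phi_r(-\,\cdot)*F)$, for arbitrary $|F|\le1$. The factor $\upsilon$ may be evaluated at $\lambda$, with an exponentially small error. Given the window, each of the $O(L)$ terms is then bounded by (23). Therefore
$$\|\Phi_r*(\upsilon\mu)\|_{L^1}\le Cr^c.$$
The series $\upsilon\mu=\varphi*(\upsilon\mu)+\sum_{j\ge0}\Phi_{2^{-j}}*(\upsilon\mu)$ thus converges in $L^1$, and $\mu$ is absolutely continuous near $z_0$.

## 6 The dimension of a single lead

To finish the proof of (I) we show that
$$\dim\nu_z\ge\min\Big(2,\frac{\log q}{2\gamma(z)}\Big)\tag{24}$$
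outside a set of Hausdorff dimension zero, and off the axes if $q=2$. This suffices, since such a set is $\mu$-null and Section 5 applies at the remaining points of $\{\gamma<\frac12\log q\}$.

The main theorem of [15] assumes that all distinct products of a given length are exponentially separated, which we cannot verify. We separate typical words instead, by a quasi-analyticity argument in the spirit of Gonchar's work on rational approximation.

**Separation of typical words.** For an infinite word $u$, let $X_n^u=g_{u_1}\cdots g_{u_n}(0)$. By (4), its denominator $P_n^u$ and, up to a phase, its numerator are characteristic polynomials of chains. Moreover
$$|X_{n+1}^u-X_n^u|=|P_n^uP_{n+1}^u|^{-1}.$$
For $u_1\neq v_1$, write $F_n=X_n^u-X_n^v=Q_n/(P_n^uP_n^v)$. The polynomial $Q_n$ has degree $2n-1$.

Let $Z_n$ consist of the zeros of all these $Q_n$, so that $|Z_n|\le2nq^{2n}$. Our exceptional set is
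$$\mathcal E=\{0\}\cup\{z:\ \liminf\tfrac1n\log\operatorname{dist}(z,Z_n)=-\infty\}.$$
It has Hausdorff dimension zero. Fix $z_0\notin\mathcal E$, with $\gamma_0=\gamma(z_0)$, and fix $\epsilon>0$. We claim that there are a number $T$ and a set $\mathcal W$ of words, of probability at least $1-\epsilon$, such that at $z_0$, for all large $n$,
$$d(X_n^u,X_n^v)\ge e^{-Tn}\qquad(u,v\in\mathcal W,\ u_1\ne v_1).\tag{25}$$

For almost every word, numerators and denominators eventually obey (10), on every compact set and with every tolerance. By (7), for a large fixed $p$, the zeros of $P^u_n$ also eventually avoid $D(z_0,2n^{-p})$. Consequently, for $n\ge n_0(u)$,
$$X_n^u\text{ is holomorphic and }|X_{n+1}^u-X_n^u|\le e^{-\gamma_0n}\quad\text{on }D(z_0,n^{-p}).$$
Let $\mathcal W$ be a compact set of such words with a common $n_0$. Then the $X_n^u$ are uniformly bounded on these disks. Each Taylor coefficient $a_k(n)$ of $F_n$ at $z_0$ converges uniformly to a continuous function $a_k(u,v)$.

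We show that the $a_k(u,v)$ cannot all vanish. Suppose they do. For $k\le\gamma_0n/2p$, Cauchy's estimate gives
$$|a_k(n)|\le2\sum_{j\ge n}e^{-\gamma_0j}j^{pk}\le Ce^{-\gamma_0n}n^{pk}.$$
For larger $k$ we have $|a_k(n)|\le Cn^{pk}$. Hence $|F_n|\le e^{-c_0n}$ on $D(z_0,n^{-2p})$ for some $c_0>0$ and all large $n$.

We now propagate this smallness outward. Let $K$ be a compact neighborhood of a long radial segment going outward from $z_0$. Put
$$V_n=\tfrac1n\log|Q_n|-2\gamma,\qquad b=\tfrac12\min(c_0,\min_K\gamma).$$
Choose $\rho$ so that disks of radius $\rho$ centered on the segment lie in $K$, and $\gamma$ oscillates by less than $b/100$ on them. For large $n$, (10) gives $V_n\le b/100$ on $K$.

For a center $z$ on the segment, let $r_n\le\rho$ be the largest radius with $V_n\le-b$ on $D(z,r_n)$. Assume that $r_n\ge n^{-2p}$ for large $n$, as is the case at $z_0$. The three circles theorem gives $V_{4n}\le-0.45b$ on the disk of radius $r'=\sqrt{\rho r_{4n}}$.

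Some concentric circle, of radius between $(1-1/n)r'$ and $r'$, stays at distance $e^{-\kappa n}$ from the zeros of all $P_j^u,P_j^v$ with $n\le j\le4n$. On it, (10) gives
$$|F_{4n}|\le e^{-1.6bn},\qquad |F_n-F_{4n}|\le e^{-2bn},$$
and so $V_n\le-1.5b$. Since $\deg Q_n<2n$, the maximum of $|Q_n|$ on $D(z,r')$ is at most a constant times its maximum on this circle. Thus $r_n\ge r'$, that is,
$$\log(\rho/r_n)\le\tfrac12\log(\rho/r_{4n}).$$

Iterating this and using $r_n\ge n^{-2p}$, we get $r_n=\rho$ for all large $n$. We may then move the center by $\rho/2$ and repeat. After finitely many steps we reach large $|z|$. There $F_n=(u_1-v_1)/z+O(|z|^{-2})$ uniformly in $n$, so $V_n\to0$. This is a contradiction.

By compactness there is now a $k_0$ such that $\max_{k\le k_0}|a_k(n)|\ge c$ for all pairs and all large $n$. Since $z_0\notin\mathcal E$, the function $F_n$ has no zero or pole in $D(z_0,e^{-T_0n})$, for some $T_0$. It has fewer than $4n$ zeros and poles in all, so $|F_n|\le C|F_n(z_0)|$ on $D(z_0,e^{-T_0n}/n)$. Cauchy's estimate gives $c\le C|F_n(z_0)|(ne^{T_0n})^{k_0}$, which proves (25).

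**Entropy.** Rescale the $g_R$ to lie in $SL_2(\mathbb C)$, and give this group a left-invariant Riemannian metric. Let $S(\cdot\,;t)$ be the Shannon entropy with respect to a dyadic-like partition into cells of size $t$, in the group or on the sphere. It is well defined up to $O(1)$.

Put $t=e^{-T_1n}$ with $T_1$ large. The cell of $M_n$ and the letters $u_1,\dots,u_{i-1}$ determine $g_{u_i}\cdots g_{u_n}(0)$ to within $e^{Cn}t<e^{-Tn}$. By (25) they determine $u_i$ on the event $u_iu_{i+1}\ldots\in\mathcal W$, unless $n-i$ is bounded. The chain rule gives
$$S(M_n;t)\ge n\big(\log q-o_\epsilon(1)\big)-O(1),\tag{26}$$
where $o_\epsilon(1)\to0$ as $\epsilon\to0$.

We now quote Theorem 1.3 of Rapaport and Ren [15], which has no separation hypothesis:

*Let $\nu$ be the stationary measure of a finitely supported distribution on $SL_2(\mathbb C)$. Assume that the generated semigroup is unbounded, has no finite orbit on the sphere, and preserves no circle or line. Assume also that $\dim\nu<2$. Then there is $r_0>0$ such that for each $\epsilon_1>0$ there is $\epsilon_2>0$ with the following property. For all small dyadic $t$ and all probability measures $\theta$ on the $r_0$-ball about the identity,*
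$$S(\theta;t)\ge\epsilon_1\log\tfrac1t\quad\Longrightarrow\quad S(\theta.\nu;t)\ge(\dim\nu+\epsilon_2)\log\tfrac1t.\tag{27}$$
Here $\theta.\nu$ is the law of $h(X)$ for independent $h\sim\theta$ and $X\sim\nu$.

Let us check the condition on circles. An invariant circle or line is invariant under $x\mapsto Rx$. It is therefore a circle centered at $0$ or, if $q=2$, a line through $0$. In the first case $|z-x|$ is constant on it, so $z=0$. In the second it contains $g_1(0)=1/z$ and $g_1^{-1}(\infty)=z$, so $z^2$ is real. Both cases have been excluded.

Suppose that $\alpha=\dim\nu_{z_0}<2$. The rest of the argument follows [14]. Put $\delta=e^{-2\gamma n}$ and $X=M_nX'$. Let $\mathcal C$ be the cell containing $M_n$ in a fixed partition of mesh less than $r_0$.

A matrix $g$ is determined up to a bounded distance by $\|g\|$, within a factor two, and by $x_g$, within $\|g\|^{-2}$. With probability tending to one, $\|M_n\|^{-2}=\delta e^{o(n)}$, $d(x_{M_n},X)\le\delta e^{o(n)}$, and $X$ lies in one of $\delta^{-\alpha}e^{o(n)}$ fixed balls of radius $\delta$. Since $M_n$ takes at most $q^n$ values, the entropy of $\mathcal C$ is at most $2\gamma\alpha n+o(n)$.

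Given $\mathcal C$, write $M_n=g_{\mathcal C}h$, where $h$ has a law $\theta_{\mathcal C}$ on the $r_0$-ball. The measures $\theta_{\mathcal C}.\nu$ give uniformly small mass to small balls. So for all cells but a set of probability $o(1)$, and off a set of mass $o(1)$, the map $g_{\mathcal C}$ multiplies distances by $\delta e^{o(n)}$. Concavity of conditional entropy gives
$$\mathbb E\,S(\theta_{\mathcal C}.\nu;t)\le S(\nu;\delta t)-S(\nu;\delta)+o(n)=\alpha T_1n+o(n).$$

By concavity again, each $S(\theta_{\mathcal C}.\nu;t)$ is at least $\alpha T_1n-o(n)$. So (27) forces $\mathbb E\,S(\theta_{\mathcal C};t)=o(n)$. Altogether $S(M_n;t)\le2\gamma\alpha n+o(n)$. Comparing with (26) and letting $\epsilon\to0$ gives (24). This completes the proof of (I).

## 7 The $Z_4$ model, the "sign model" and the critical value of $q$

It remains to compare $\gamma$ with $\frac12\log q$ on the spectrum. From (2),
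$$\mathbb E|P_{n+1}|^2=|z|^2\,\mathbb E|P_n|^2+\mathbb E|P_{n-1}|^2,$$
and therefore
$$2\sinh2\gamma(z)\le|z|^2.\tag{28}$$
So $\gamma<\frac12\log q$ whenever $|z|^2<q-1/q$. This proves absolute continuity for $q\ge5$.

For smaller $q$ we need the numerical range. If $\vartheta$ is an odd multiple of $\pi/2q$, then
$$\operatorname{Re}e^{-i\vartheta}\langle v,Hv\rangle\le2\cos\tfrac\pi{2q}\sum_j|v_jv_{j+1}|\le\cos\tfrac\pi{2q}\,\big(2\|v\|^2-|v_1|^2\big).\tag{29}$$
Hence the spectrum lies in the regular $2q$-gon with vertices $2e^{i\pi k/q}$. For $z$ on its boundary, take $v$ to be the first column of $G$ in (29). This gives $|G_{11}|\le1/\cos\frac\pi{2q}$, and so the same bound for $|X|$.

**The case $q=4$.** By the maximum principle and (28), it suffices to show $\gamma<\log2$ at boundary points of the octagon with $|z|^2\ge15/4$. The argument of such a point is within $0.09$ of that of a vertex. With $\xi=X/z$ and $\beta=|z|^{-8}$, we have
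$$|\xi|\le0.56,\qquad|\xi|^4\le0.1,\qquad\beta\le0.0051,\qquad\operatorname{Re}z^{-8}\ge0.75\beta.$$
The law of $\xi$ is invariant under multiplication by $i$, and $\xi^4$ has the law of $z^{-8}(1-\xi)^{-4}$.

The average of $|1-\xi|^{-4}$ over the four rotations is a series in $\xi,\bar\xi$ with non-negative coefficients. At $|\xi|=x$ it is therefore at most
$$\tfrac14\big[(1-x)^{-4}+(1+x)^{-4}+2(1+x^2)^{-2}\big]\le1+4x^2+49x^4\le1.25+65x^4.$$
The first inequality need only be checked at $x=0.56$, since the series begins $1+4x^2+O(x^4)$. Thus $\mathbb E|\xi|^4\le\beta(1.25+65\,\mathbb E|\xi|^4)$, which gives
$$\mathbb E|\xi|^4\le1.9\beta,\qquad\mathbb E|\xi|^8\le0.19\beta.$$

With $y=\xi^4$, the rotational average of $(1-\xi)^{-4}$ is $(1+31y+31y^2+y^3)/(1-y)^4$. For $|y|\le0.1$ this differs from $1$ by at most $58|y|$. Hence
$$\operatorname{Re}\mathbb E\xi^4\ge\beta(0.75-58\cdot1.9\beta)\ge0.18\beta.$$
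Finally, (9) gives
$$\gamma=\log|z|+\tfrac14\mathbb E\log|1-\xi^4|\le\log2+\tfrac18\big(\mathbb E|\xi|^8-2\operatorname{Re}\mathbb E\xi^4\big)<\log2.$$
So $\mu$ is absolutely continuous for $q=4$. The margin is narrow: the same estimates give $\gamma(2)>\log2-0.003$.

**The singular part for $q=2,3$.** The moment $m_k=\int w^kd\mu$ counts closed walks of length $k$ from the origin that cross each bond a multiple of $2q$ times. It vanishes unless $k=2qj$, and then it is at most $2^k/\sqrt{\pi qj}$. Therefore
$$\gamma(2)=\log2-\sum_k\frac{m_k}{k2^k}\ge\log2-\frac{\zeta(3/2)}{2q\sqrt{\pi q}}.$$
For $q=2$ this exceeds $0.43$, while $\frac12\log2<0.35$. For $q=3$ it exceeds $0.551$, while $\frac12\log3<0.550$.

We must still check that $2\in\operatorname{supp}\mu$. For even $k$, at least $c_\ell(2\cos\frac\pi{\ell+2})^k$ closed walks stay in $[0,\ell]$. A fraction at least $q^{-\ell}$ of them have the same numbers of rightward crossings modulo $q$. Any $q$ of these concatenate to a walk counted by $m_{qk}$. So $\limsup m_k^{1/k}=2$.

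The support thus contains a point of modulus $2$. By (29) it is a vertex of the polygon, and by symmetry all vertices belong to the support. Now (I) gives a non-zero singular part.

**The absolutely continuous part for $q=2,3$.** The function $\gamma$ has a strict minimum at $0$, so it is not harmonic near $0$. Together with (I), this settles $q=3$. For $q=2$ we must find mass off the axes.

Let $F(a,b)=\log(a^4+a^2b^2+b^4)$, and let $z$ be small and real. Taylor expansion shows that two steps of (2) increase the conditional mean of $F(P_{n-1},P_n)$ by
$$\frac{z^2}2(a^2F_{bb}+b^2F_{aa})+O(|z|^3)=z^2\,\frac{(a^4+4a^2b^2+b^4)(a^4-a^2b^2+b^4)}{(a^4+a^2b^2+b^4)^2}+O(|z|^3).$$
The fraction is at least $1/3$. So $\gamma\ge c|z|^2$ near $0$ on the real axis, and by symmetry on the imaginary axis.

Suppose $\gamma$ were harmonic in a small quarter disk. In the variable $w=z^2$, it would dominate a positive multiple of the harmonic function $\operatorname{Re}w-\frac2\pi\operatorname{Im}(w\log w)$, which equals $|w|$ on the real axis. At $w=iy$ this function equals $\frac2\pi y\log\frac1y$, contradicting (28). This completes the proof of (II).

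**Residual fine structure for $q=4$.** Near $z_*$, write $z=b-1/b$ with $|b|>1$. The map $g_{-1}$ has the repelling fixed point $b$ and the attracting fixed point $-1/b$, with multiplier $-b^{-2}$. The function
$$f(z)=z-2g_1^2(-1/b)=b-\frac1b-\frac2{b-2/b}$$
has a simple zero at $z_*$, where $b_*^2=(5+\sqrt{17})/2>4$.

Call a site *marked* if on each side it has two bonds $R=1$ followed by $L$ bonds $R=-1$. This has probability $p=4^{-2L-4}$. Condition on a mark at $0$, and denote the conditional average by $\mathbb E_*$. Let $T+1$ be the next mark. Let $w=g_{R_0}\cdots g_{R_{T-1}}e$, with direction $Y$, and let $X_j$ be the self-energy of the half line to the left of site $j$.

By (4), $\prod_{j=0}^T(z-X_j)=[(X_0,1),w]$. So (9) and Kac's formula give
$$\gamma(z)=p\,\mathbb E_*\log\|w\|+p\,\mathbb E_*\log\frac{|z-X_0-Y|}{\sqrt{1+|Y|^2}}.\tag{30}$$
The first term is subharmonic in $z$. In the second, $X_0=g_1^2g_{-1}^L(X')$ with $X'\sim\nu_z$ independent of $w$. By (6), the logarithm has second moment $O(L^2)$.

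Put $r=b_*^{-2L}e^{\epsilon L}$ and let $|z-z_*|\le r$. Write also $Y=g_1^2g_{-1}^L(Y')$. With probability tending to one, $T>2L$ and, by (6) and (8), both $X'$ and $Y'$ are at distance at least $1/L$ from $b$. On this event
$$z-X_0-Y=f(z)+O(Lb_*^{-2L}).$$
The second average in (30) is thus $\log r+o(L)$ on the circle $|z-z_*|=r$. At the center it is at most $\log r-\epsilon L+o(L)$.

So the mean of $\gamma$ over the circle exceeds $\gamma(z_*)$ by at least $p$, for large $L$. A bounded density would make this excess $O(r^2)$. But $p/r^2\to\infty$ for small $\epsilon$, because $b_*^4>16$. This proves (III).

## 8 Conclusion

The density of states of the chain (1) is governed by a competition between the entropy $\log q$ of a bond and twice the Lyapunov exponent. For $q=2,3$ each wins in part of the spectrum. From $q=4$ on the entropy wins everywhere, although for $q=4$ rare configurations still make the density unbounded.

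For $q=2,3$ we have not treated the level set $\gamma=\frac12\log q$. Nor have we described the part of $\mu$ carried by the axes in the sign model. It would also be interesting to find the exact dimension of the singular part, and the values of $q$ for which the density is continuous.

## Appendix: Uniform estimates for random matrix products

At a fixed $z_0\ne0$, $\frac1b\mathbb E\log\|M_bv\|\to\gamma(z_0)$ uniformly over unit vectors $v$ [16, Chapter 4]. Fix $b$ so that the error is less than $\epsilon$. The same bound then holds for nearby $z$. Azuma's inequality for blocks of length $b$ gives
$$|\log\|M_nv\|-n\gamma(z_0)|\le2\epsilon n$$
w.o.p., uniformly for those $z$. This proves the continuity of $\gamma$. By compactness it also proves the last two relations in (5).

By (4), $M_n^T$ is conjugate, by a fixed matrix, to a copy of $M_n$. The singular value decomposition gives
$$|w^TMv|=\frac{\|M^Tw\|\,\|Mv\|}{\|M\|}+O(\|M\|^{-1}),$$
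and the first relation in (5) follows.

For (6), let $m=\min(n,\lfloor\log(1/\delta)\rfloor)$ and condition on all but the leftmost $m$ factors. The distance $d(M_mx',y)$ is the modulus of a matrix element divided by $\|M_mx'\|$. By (5), it exceeds $e^{-m/2}$ except with probability $Ce^{-cm}$.

For (7), put $v_j=g_{R_{j-1}}\cdots g_{R_1}e$ and $w_j=g_{R_j}\cdots g_{R_{n-1}}e$, so that $P_n=[v_j,w_j]$. These vectors are independent, and one of them involves at least $(n-1)/2$ factors. By (6),
$$|P_n|\ge t\|v_j\|\,\|w_j\|$$
except with probability $C(t^c+e^{-cn})$.

For $i\le j$ we also have $\|v_j\|\ge t\|v_i\|$ except with probability $Ct^c$. This is automatic if $j-i\le c\log(1/t)$, and follows from (5) otherwise. On these events, (2) gives $\|G\|\le nt^{-2}$. Since $\|G\|\ge1/\operatorname{dist}(z,\sigma_n)$, the choice $t^2=2n\delta$ proves (7).
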